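\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ml}{\mathcal}

\begin{document}

\title{Poisson Statistics of the Distinct Eigenvalues of a\\ Laplace-Beltrami Operator in Four Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study, on the scale of the mean spacing, the eigenvalues of the Laplace-Beltrami operator whose eigenfunctions are the $\alpha$-Jack polynomials. Let $\alpha>0$ be irrational and count each eigenvalue once. We prove that the eigenvalues in four variables and degree $n$, rescaled to unit density, converge locally to a Poisson process as $n\to\infty$ if and only if $q\sqrt{\log q}\,\|q\alpha\|\to\infty$ as $q\to\infty$. Their gaps are then asymptotically independent and exponential. The condition holds for every quadratic irrational. Under the same condition on the coupling, we obtain the exponential gap law for the distinct energy levels of the repulsive four-particle Sutherland model at fixed momentum. This confirms the prediction of Berry and Tabor, with degeneracies removed, for explicit interacting Hamiltonians. In five or more variables the gaps are bounded below by a multiple of the mean gap when $\alpha$ is badly approximable.
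\end{abstract}

\section{Introduction}

For $\alpha>0$, the Laplace-Beltrami operator
\[
\Delta_{\alpha}=\frac{\alpha}{2}\sum_{i=1}^my_i^2\frac{\partial^2}{\partial y_i^2}+\sum_{i\ne j}\frac{y_i^2}{y_i-y_j}\frac{\partial}{\partial y_i}
\]
acts on symmetric polynomials in $m$ variables and is diagonalized by the Jack polynomials (Stanley, 1989). Its eigenvalues in degree $n$ are
\begin{equation}\label{eig}
\lambda_\kappa=\alpha\sum_{i=1}^m\binom{k_i}{2}+\sum_{i=1}^m(m-i)k_i,\qquad \kappa=(k_1,\dots,k_m)\in\ml P_n(m),
\end{equation}
where $\ml P_n(m)$ is the set of partitions of $n$ into at most $m$ parts. Guided by the laws of Weyl and Wigner, Jiang and Wang (2016) asked for the statistical behavior of these numbers. They found the global answer: for fixed $m$ and a uniformly chosen $\kappa$, the ratio $\lambda_\kappa/n^2$ has an explicit limit law.

In this paper we take up the local question, that of the spacings between neighboring eigenvalues. The operator $\Delta_\alpha$ is a form of the Hamiltonian of Sutherland (1972), an integrable system of $m$ interacting particles. Berry and Tabor (1977) conjectured that the levels of a typical integrable system look locally like a Poisson process. In particular their gaps should be exponentially distributed.

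The known results on specified Hamiltonians concern mainly the pair correlation. After the work of Sarnak (1997) on almost all flat tori, Poisson pair correlation was proved under Diophantine conditions by Eskin {\it et al}. (2005) for two-dimensional tori, by Marklof (2003) for tori with magnetic flux, and by Kim {\it et al}. (2026) for three-dimensional boxes. For almost all tori there are also results on some higher correlations; see VanderKam (2000) and Aistleitner {\it et al}. (2024). Finitely many correlations do not determine the gap law, and Kim {\it et al}. (2026) note that no single example has a complete proof of the conjecture.

The work closest to ours is Lutsko (2026). He proves Poisson pair correlation for the three-particle Sutherland model at fixed momentum, and he remarks that further coincidences between eigenvalues appear from four particles on. When a spectrum has such arithmetic degeneracies, it is customary to count each level once. Connors and Keating (1997) did so for the square billiard, and Freiberg {\it et al}. (2017) derived the Poisson law for that billiard from a conjecture of Hardy-Littlewood type; see also Heimrath (2026) on binary forms.

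We prove, with no unproved hypothesis, that the distinct eigenvalues for $m=4$ have full Poisson statistics, and we determine exactly for which irrational $\alpha$ this happens. The value $\alpha=\sqrt2$ is an example. We know of no earlier published proof of the exponential gap law for a specified Hamiltonian with interacting particles.

The mechanism is as follows. Up to an affine map, the eigenvalues are numbers $A+\theta B$ with $(A,B)\in\Z^2$. A pair can occur only if $A-B^2$ is a norm from $\Q(\sqrt{-5})$, and this retains a proportion of order $(\log n)^{-1/2}$ of the lattice. We show that the thinning is asymptotically independent. To do so we must count simultaneous norm values of linear forms $u-2B_ib+s_i$ in two variables, where $u$ is of size $n^2$ and both $b$ and the coefficients $B_i$ are of size $n$. For bounded coefficients such counts are given by Matthiesen (2020). In our range we use instead the average over the roughly $\sqrt{\log n}$ available values of each $B_i$. Sieve estimates allow us to replace the sparse set of norms by bounded functions, and for bounded functions this average reduces all correlations to one $L^2$ estimate. We borrow the sieve majorant, the removal of small primes and the weighted Cauchy-Schwarz argument from Green and Tao (2008, 2010), the replacement by bounded functions (``densification'') from Conlon {\it et al}. (2015), and the moment argument from Gallagher (1976). Transference with an average over large coefficients appears in Tao and Ziegler (2008).

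{\bf Organization of the paper:} Sections \ref{s:four}, \ref{s:whole} and \ref{s:five} contain the results on eigenvalues. The Poisson laws come from a theorem on quadratic polynomials, stated in Section \ref{s:general}. The proofs occupy Section \ref{s:proofs}. Section \ref{s:app} (Appendix) derives the gap law from the convergence of point processes.

{\bf Notation:} $\|x\|$ is the distance from $x$ to $\Z$, and $[H]=\{1,\dots,H\}$. Depending on the set, $|\cdot|$ is cardinality, length or area. The symbol $\Ex_{v\in V}$ denotes the average over $V$. We write $f\ll g$ for $f=O(g)$, and $f\asymp g$ if $f\ll g\ll f$. The letter $p$ always denotes a prime.

\subsection{Limit in four variables}\label{s:four}

Suppose that for each $n$ we are given points $t_1\le\dots\le t_{R_n}$ in $[0,R_n]$, where $R_n\to\infty$. Let $U$ be uniform on $[0,R_n]$. We say that the points have {\it Poisson statistics} if the point process $\{t_j-U\}$ converges weakly to the Poisson process of intensity one on $\R$. This implies the gap law
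\begin{equation}\label{gaps}
\frac1{R_n}\big|\{j\le R_n-k;\ t_{j+i}-t_{j+i-1}>s_i\text{ for }1\le i\le k\}\big|\to e^{-(s_1+\dots+s_k)}
\end{equation}
for all $k\ge1$ and $s_1,\dots,s_k\ge0$; see Section \ref{s:app}.

The eigenvalues must first be rescaled to unit density. Set $a_n=\frac{3-\alpha}2n+\frac\alpha8n^2$. Let $\Psi(s)$ be the proportion of the area of the planar region
\[
\Big\{\Big(\frac\alpha2\sum_{i=1}^4\big(x_i-\tfrac14\big)^2,\ \sum_{i=1}^4ix_i\Big);\ x_1>\dots>x_4>0,\ \sum_{i=1}^4x_i=1\Big\}
\]
on which the first coordinate is at most $s$. Finally, define
\[
D_n(\alpha)=\min_{q\in\Z,\,q\ge1}\max\Big\{\frac{q\sqrt{\log n}}n,\ n\|q\alpha\|\Big\}.
\]

\begin{theorem}\label{t:four}
Let $\alpha>0$ be irrational and $m=4$. Let $\lambda_1<\dots<\lambda_{R_n}$ be the distinct values of \eqref{eig} on $\ml P_n(4)$.

(i) $R_n\sim Cn^3/\sqrt{\log n}$, where $C>0$ depends at most on $n$ modulo $4$. The empirical distribution function of the numbers $(\lambda_j-a_n)/n^2$ converges to $\Psi$.

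(ii) Let $n\to\infty$ along any sequence. The points $t_j=R_n\Psi((\lambda_j-a_n)/n^2)$ have Poisson statistics if and only if $D_n(\alpha)\to\infty$ along that sequence. In that case \eqref{gaps} holds.
\end{theorem}

\begin{corollary}\label{c:all}
In Theorem \ref{t:four}, Poisson statistics hold along all integers $n$ if and only if
\begin{equation}\label{dio}
\lim_{q\to\infty}q\sqrt{\log q}\,\|q\alpha\|=\infty .
\end{equation}
For almost every $\alpha>0$ they hold along a set of $n$ of logarithmic density one, but not along all $n$.
\end{corollary}

\noindent\textbf{Comments}. Condition \eqref{dio} holds if $\alpha$ is badly approximable, that is, if $\inf_{q\geq1}q\|q\alpha\|>0$. So it holds for all quadratic irrationals and on a set of Hausdorff dimension one. The removal of multiplicities is necessary. Indeed $|\ml P_n(4)|\sim n^3/144$, so by (i) almost all gaps would vanish if multiplicities were kept.

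\subsection{Limit for a whole spectrum}\label{s:whole}

We now fix one operator and let the energy grow. For $g>1$, the Sutherland Hamiltonian of four bosons on a circle of length $2\pi$ is
\[
H_g=-\sum_{i=1}^4\frac{\partial^2}{\partial x_i^2}+\sum_{i<j}\frac{g(g-1)}{2\sin^2((x_i-x_j)/2)} .
\]
Its eigenvalues are $\sum_{i=1}^4(k_i+g(5-2i)/2)^2$ with integers $k_1\ge\dots\ge k_4$, and $\sum_ik_i$ is the total momentum (Sutherland, 1972).

\begin{theorem}\label{t:whole}
Let $E_1<E_2<\cdots$ be the distinct eigenvalues of one of the following operators:

(a) $H_g$ at a fixed total momentum, where $g>1$ satisfies \eqref{dio} in place of $\alpha$;

(b) $\Delta_\alpha$ on the symmetric polynomials of all degrees in three variables, where $\alpha>0$ satisfies \eqref{dio}.

\noindent Then $|\{j;\,E_j\le E\}|\sim CE^{3/2}/\sqrt{\log E}$ for some $C>0$. The normalized gaps $d_j=\frac{3j}{2E_j}(E_{j+1}-E_j)$, $j\geq2$, satisfy
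\[
\lim_{J\to\infty}\frac1J\big|\{j\le J;\ d_{j+1}>s_1,\dots,d_{j+k}>s_k\}\big|=e^{-(s_1+\dots+s_k)}
\]
for all $k\ge1$ and $s_1,\dots,s_k\ge0$.
\end{theorem}

\subsection{Five or more variables}\label{s:five}

With one more variable the thinning of the lattice is no longer sparse. The parameters that give exponential gaps for $m=4$ may then give no small gaps at all.

\begin{theorem}\label{t:five}
Let $m\ge5$ and let $\alpha>0$ be badly approximable. There is $c>0$ such that, for all large $n$, every gap between distinct values of \eqref{eig} on $\ml P_n(m)$ is at least $c$ times the mean gap.
\end{theorem}

For $m=3$ and fixed degree, which is the case studied by Lutsko (2026), the thinning is by squares. Our method does not reach it.

\subsection{A new result on quadratic polynomials}\label{s:general}

Let $K\subset\mathbb C$ be an imaginary quadratic field with ring of integers $\ml O$. Let $\ml L\subset\Z\times\ml O$ be a non-empty union of residue classes modulo an integer $N\geq1$. Let $\Omega\subset\R\times\mathbb C$ be non-empty, bounded, open and semialgebraic. Put
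\[
\ml E_n=\{(B^2+|\zeta|^2,B);\ (B,\zeta)\in\ml L\cap n\Omega\},\qquad
\ml D=\{(\beta^2+|\zeta|^2,\beta);\ (\beta,\zeta)\in\Omega,\ \zeta\ne0\}.
\]
The set $\ml D\subset\R^2$ is open and semialgebraic. Hence $\varrho(a)=|\{\beta;\,(a,\beta)\in\ml D\}|$ is continuous outside a finite set. In this setting $\Psi$ denotes the distribution function with density $\varrho/|\ml D|$, and $R_n=|\ml E_n|$. For irrational $\theta$ put $\ell(A,B)=A+\theta B$. We call the $R_n$ distinct numbers $\ell(x)$, $x\in\ml E_n$, the {\it levels}.

\begin{theorem}\label{t:gen}
Let $K,\ml L,\Omega$ be as above and let $\theta$ be irrational.

(i) $R_n\sim c|\ml D|n^3/\sqrt{\log n}$, where $c>0$ depends only on $K$ and $\ml L$. The empirical distribution function of $\ell(x)/n^2$, $x\in\ml E_n$, converges to $\Psi$.

(ii) The points $R_n\Psi(\ell(x)/n^2)$, $x\in\ml E_n$, have Poisson statistics along every sequence on which $D_n(\theta)\to\infty$.

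(iii) If the closure of $\Omega$ contains the origin, they have Poisson statistics along no other sequence.
\end{theorem}

\section{Proofs}\label{s:proofs}

We begin with Theorem \ref{t:gen}, from which Theorems \ref{t:four} and \ref{t:whole} follow. Enlarge $N$ so that the discriminant of $K$ divides it. Let $\chi$ be the quadratic character of $K$; a prime is split if $\chi(p)=1$ and inert if $\chi(p)=-1$. For a large integer $w$ put
\[
P=\prod_{p\le w}p,\qquad W=P^{3w},\qquad \Pi(Y)=\prod_{w<p\le Y,\ p\text{ inert}}\Big(1-\frac1p\Big),
\]
and assume $N\mid P^w$. We always let $n\to\infty$ first, and estimates are asserted for $n$ large in terms of all other parameters. The symbol $o(1)$ refers to $n\to\infty$ with $w$ fixed. The symbol $o_*(1)$ denotes a quantity with $\lim_{w\to\infty}\limsup_{n\to\infty}|o_*(1)|=0$. Implied constants do not depend on $n$, on $w$, or on the parameters $\eta,\sigma$ introduced later, unless a subscript says so.

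\subsection{Proof of Theorem \ref{t:gen}(i)}

For $x=(A,B)\in\Z^2$ write $F(x)=A-B^2$ and $B(x)=B$. Call $x$ {\it admissible} if $p^w\nmid F(x)$ for all $p\le w$, and if there is $\zeta_0\in\ml O$ with
\begin{equation}\label{adm}
(B,\zeta_0)\in\ml L\quad\text{and}\quad|\zeta_0|^2\equiv F(x)\pmod W.
\end{equation}
This depends only on $x$ modulo $W$. Any $(B,\zeta_0)\in\ml L$ with $\zeta_0\ne0$ gives an admissible pair when $w$ is large. Let $f$ be the indicator function of the positive integers with no inert prime factor exceeding $w$, and set
\[
\ml E^w=\{x\in\Z^2;\ x\text{ is admissible and }f(F(x))=1\}.
\]
We first count this set, and then show that it approximates $\ml E_n$.

\begin{lemma}\label{l:landau}
There is $\gamma_w>0$ such that $\delta:=\gamma_w/\sqrt{\log n}\asymp\Pi(n)$ and the following holds. Let $x$ be admissible, let $\rho\equiv F(x)\pmod W$, and let $M$ be a fixed multiple of $W$ with no prime factor above $w$. Then, uniformly for $0\le Y\ll n^2$,
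\[
\sum_{y\le Y,\ y\equiv\rho\ (\mathrm{mod}\ M)}f(y)=\frac{\delta Y}M+o(\delta n^2).
\]
\end{lemma}

\begin{proof}
Put $y_0=\gcd(\rho,W)$ and $M'=M/y_0$. Then $y_0\mid P^w$, so $N$ and $P$ divide $M'$, and $\rho/y_0$ is coprime to $P$. By \eqref{adm}, $\rho/y_0$ is congruent modulo $N$ to $|\zeta_0|^2/y_0$, which is the norm of an ideal coprime to $P$. Thus $\chi(\rho/y_0)=1$.

We are counting the $y'\le Y/y_0$ that are products of split primes above $w$ and satisfy $y'\equiv\rho/y_0\pmod{M'}$. Detect the congruence by characters $\psi$ modulo $M'$. The square of the Dirichlet series $\sum\psi(y')y'^{-s}$ is $L(s,\psi)L(s,\psi\chi)$ times a function that is holomorphic and non-zero for $\Re s>1/2$. By the Selberg-Delange method (Tenenbaum, 2015, Chapter II.5), the characters other than $1$ and $\chi$ contribute $o(Y/\sqrt{\log Y})$, and those two contribute equally. By the theorem of Wirsing (1961) and Mertens' formula, the number of products of split primes above $w$ up to $Y$ is asymptotic to
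\[
\frac{e^{-\gamma/2}}{\sqrt\pi}\frac Y{\log Y}\prod_{w<p\le Y,\ p\text{ split}}\Big(1-\frac1p\Big)^{-1}\sim\frac{e^{\gamma/2}}{\sqrt\pi}\frac{\varphi(P)}P\,Y\,\Pi(Y),
\]
where $\gamma$ is Euler's constant. Since $\varphi(M')=M'\varphi(P)/P$, the sum in the lemma is asymptotic to $2e^{\gamma/2}\pi^{-1/2}\Pi(Y)Y/M$. Finally $\Pi(Y)\sim C_w/\sqrt{\log Y}$ with $C_w>0$, by Mertens' formula in progressions.
\end{proof}

For $\ml A\subset\R^2$ let $\ml A_n=\{(A,B)\in\Z^2;\,(A/n^2,B/n)\in\ml A\}$. Let $c_w$ be $\gamma_w$ times the proportion of admissible classes modulo $W$. Applying Lemma \ref{l:landau} for each $B$ gives
\begin{equation}\label{count}
|\ml E^w\cap\ml A_n|=(c_w|\ml A|+o(1))\frac{n^3}{\sqrt{\log n}}
\end{equation}
for bounded Jordan measurable $\ml A\subset\{(a,\beta);\,a\geq\beta^2\}$.

The next lemma is a local-global principle for almost all integers, in the tradition of Bernays (1912) and Erd\H os and Hall (1999). Its proof uses the standard bound
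\begin{equation}\label{HR}
\sum_{y\le Y}h(y)\ll\frac Y{\log Y}\exp\Big(\sum_{p\le Y}\frac{h(p)}p\Big)
\end{equation}
for multiplicative $h$ with $0\le h\le1$; see Tenenbaum (2015, Chapter III.3).

\begin{lemma}\label{l:local}
We have
\[
|\ml E_n\setminus(\ml E^w\cap\ml D_n)|\ll\frac{n^3}{w\sqrt{\log n}}\qquad\text{and}\qquad|(\ml E^w\cap\ml D_n)\setminus\ml E_n|=o\Big(\frac{n^3}{\sqrt{\log n}}\Big).
\]
\end{lemma}

\begin{proof}
Each value $y=F(x)$ comes from $O(n)$ pairs $x$, so it suffices to count exceptional values $y\ll n^2$.

{\it Step 1}. Let $x\in\ml E_n\setminus(\ml E^w\cap\ml D_n)$ with $y\ne0$. Then $y$ is the norm of an ideal, that is, every inert prime divides it to an even power. Moreover $p^w\mid y$ for some $p\le w$, or $p^2\mid y$ for some $p>w$. Hence $y=k^2y_1$, where $k\ge w$ and $y_1$ is the norm of an ideal. By \eqref{HR} the number of such $y$ is
\[
\ll\sum_{w\le k\le\sqrt n}\frac{n^2}{k^2\sqrt{\log n}}+\sum_{k>\sqrt n}\frac{n^2}{k^2}.
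\]
This gives the first bound.

{\it Step 2}. By \eqref{count}, we may replace $\ml D$ in the second bound by a compact subset $\ml A$. There is $\epsilon>0$ with the following property. For each $x\in\ml A_n$ there is $\zeta_\infty\in\mathbb C$ such that $|\zeta_\infty|^2=F(x)$ and $(B(x),e^{i\phi}\zeta_\infty)\in n\Omega$ for all $|\phi|<\epsilon$.

Let $\mathbb T$ be the group of ideles $t$ of $K$ with $t\bar t=1$, and let $\mathbb T_K$ be its subgroup of principal ideles. Let $\mathbb U\subset\mathbb T$ consist of the $t$ with $t_\infty=1$ and $t_p\in1+N(\ml O\otimes\Z_p)$ for all $p$. Put $\ml G=\mathbb T/\mathbb T_K\mathbb U$. By Hilbert's Theorem 90 the map $a\mapsto a/\bar a$ sends the ideles onto $\mathbb T$. So $\ml G$ is a quotient of the compact group of idele classes taken modulo the positive reals and the finite unit ideles congruent to $1$ modulo $N$. The prime ideals are equidistributed in that group, by Hecke's theorem (Lang, 1994, Chapter XV). Let $\pi_{\mathfrak p}\in\ml G$ be the image of a prime ideal $\mathfrak p\nmid N$.

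The image $O\subset\ml G$ of the arc $\{e^{i\phi};\,|\phi|<\epsilon\}$ at the infinite place is a neighborhood of the identity. Cover $\ml G$ by non-empty open sets $O_1,\dots,O_k$ with $O_jO_j^{-1}\subset O$. Let $\ml Q_j$ be the set of split primes $p>w$ with $\pi_{\mathfrak p}\in O_j$ for some $\mathfrak p\mid p$. Then $\sum_{p\in\ml Q_j}1/p=\infty$. Let $\omega_j(y)$ count the $p\in\ml Q_j$ that divide $y$ exactly once. Apply \eqref{HR} to $f(y)2^{-\omega_j(y)}$. It shows that all but $o(n^2/\sqrt{\log n})$ of the $y\ll n^2$ with $f(y)=1$ satisfy $\omega_j(y)\ge k$ for every $j$. For such $y$ we can choose distinct primes $p_j\in\ml Q_j$ dividing $y$ exactly once, and ideals $\mathfrak p_j\mid p_j$ with $\pi_{\mathfrak p_j}\in O_j$.

{\it Step 3}. Let $x\in\ml E^w\cap\ml A_n$ and suppose that $y=F(x)$ is as in Step 2. We show $x\in\ml E_n$. First we choose $\zeta_p\in\ml O\otimes\Z_p$ of norm $y$ for every $p$.

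For $p\le w$, the ratio $y/|\zeta_0|^2$ lies in $1+p^{2w}\Z_p$, so it has a square root in $1+p^{2w-1}\Z_p$. Let $\zeta_p$ be $\zeta_0$ times this root; then $\zeta_p\equiv\zeta_0\pmod N$. For inert $p>w$ the integer $y$ is a unit, hence the norm of a unit. For split $p>w$ we have $\ml O\otimes\Z_p=\Z_p\times\Z_p$ and take $\zeta_p=(y,1)$. When $p=p_j$ we let the first factor be the one at $\mathfrak p_j$.

By the Hasse norm theorem, $y=|\zeta^*|^2$ for some $\zeta^*\in K$. The idele $t$ with components $\zeta_\infty/\zeta^*$ and $\zeta_p/\zeta^*$ lies in $\mathbb T$, and its class lies in some $O_j$. Replace $\zeta_{p_j}=(y,1)$ by $(1,y)$. This multiplies the class by $\pi_{\mathfrak p_j}^{-1}$ and so moves it into $O$. Now $t=t_Kt_Ue^{i\phi}$ with $t_K\in\mathbb T_K$, $t_U\in\mathbb U$ and $|\phi|<\epsilon$. The element $\zeta=\zeta^*t_K$ is integral, is congruent to $\zeta_0$ modulo $N$, and equals $e^{-i\phi}\zeta_\infty$. Thus $(B(x),\zeta)\in\ml L\cap n\Omega$ and $|\zeta|^2=y$.
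\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gen}(i)]
By \eqref{count} and Lemma \ref{l:local}, the lower and upper limits of $R_n\sqrt{\log n}/n^3$ lie between $c_w|\ml D|$ and $c_w|\ml D|+O(1/w)$. So they coincide, $c_w$ tends to a finite limit $c$, and $c\ge c_w>0$. In the same way,
\begin{equation}\label{count2}
|\ml E_n\cap\ml A_n|=(c|\ml A|+o(1))\frac{n^3}{\sqrt{\log n}}
\end{equation}
for Jordan measurable $\ml A\subset\ml D$. Since $\ell(A,B)=A+O(n)$ on $\ml E_n$, the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{t:gen}(ii)}

Here $n$ runs through a sequence on which $D_n(\theta)\to\infty$. The mean gap is of order $\tau=\sqrt{\log n}/n$. The map $\iota(x)=(B(x)/n,\ell(x)/\tau)$ sends $\Z^2$ to a lattice of covolume $(\log n)^{-1/2}$. Let $\iota e_1,\iota e_2$ be a reduced basis of it. The definition of $D_n$ gives $|\iota e_1|\ge\min\{D_n(\theta),n\}/\sqrt{\log n}$. Therefore
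\begin{equation}\label{basis}
|\iota e_1|\,|\iota e_2|\asymp(\log n)^{-1/2}\qquad\text{and}\qquad|\iota e_1|\le|\iota e_2|\to0 .
\end{equation}
This is our only use of the Diophantine hypothesis.

Fix a compact interval $J$, a finite union $\ml B$ of compact intervals with $J\times\ml B\subset\ml D$, and a finite union $\ml J$ of bounded intervals. All three have positive length. Put $S=\ml B\times\ml J$. For $E\in n^2J$ define the {\it window}
\[
V(E)=\{v\in\Z^2;\ \iota(v)-(0,E/\tau)\in S\}.
\]
A {\it cell} is the intersection of a window with a residue class modulo $W\Z^2$. By \eqref{basis}, each cell becomes equidistributed in its window and has
\begin{equation}\label{cell}
(1+o(1))\,|S|\,W^{-2}\sqrt{\log n}
\end{equation}
points. Distinct points of a window have distinct second coordinates, because $\tau\to0$. All estimates below are uniform in $E$ and in the cells.

We will move the window at random. Fix a small $\epsilon>0$, on which implied constants may depend until Lemma \ref{l:poisson}. Set
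\[
X=\lfloor\epsilon n^2/W\rfloor,\qquad H=\lfloor\epsilon n/W\rfloor,\qquad x(u,b)=(Wu+W^2b^2,\,Wb)
\]
for $(u,b)\in[X]\times[H]$. The point of this choice is that
\begin{equation}\label{linear}
F(v+x(u,b))=F(v)+W\big(u-2B(v)b\big)
\end{equation}
is an affine function of $(u,b)$. It is positive for $v\in V(E)$ when $\epsilon$ is small, since $a-\beta^2$ has a positive minimum on $J\times\ml B$.

We need two facts about cells. Call a pair $(v,v')$ {\it good} if $B(v)\ne B(v')$ and
\[
\sum_{p>w,\ p\mid B(v)-B(v')}\frac1p\le w^{-1/2}.
\]

\begin{lemma}\label{l:good}
Let $v,v'$ be independent and uniform in two cells of one window, which may be equal. Then $(v,v')$ is good with probability $1-o_*(1)$. Moreover, for every $C>0$,
\[
\Ex\Big[1_{v\ne v'}\prod_{p>w,\ v-v'\in p\Z^2}\Big(1+\frac Cp\Big)\Big]\ll_C1 .
\]
\end{lemma}

\begin{proof}
Write $v-v'=ie_1+je_2$. Then $|i|\le Y_1$ and $|j|\le Y_2$, where $Y_l\asymp1/|\iota e_l|$. By \eqref{basis} we may assume $Y_1\ge Y_2\to\infty$, and $Y_1\gg(\log n)^{1/4}$. The residues of $i,j$ modulo $W$ are fixed. By \eqref{cell}, each value of $(i,j)$ has probability $O(W^2/(Y_1Y_2))$. In particular $j=0$ has probability $o(1)$.

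Now $B(v)-B(v')=iB(e_1)+jB(e_2)$, and $B(e_1),B(e_2)$ are coprime. Consider the event that $j\ne0$ and a given $p>w$ divides this number. If $p\nmid B(e_1)$, it has probability $\ll1/p+W/Y_1$. If $p\mid B(e_1)$, it forces $p\mid j$ and has probability $\ll1/p+1_{p\le Y_2}W/Y_2$. So the primes $w<p\le\log n$ contribute, on the event $j\neq0$, an expected amount
\[
\ll\frac1w+\frac{W\log\log\log n}{Y_1}+\frac{W\log\log Y_2}{Y_2}=\frac1w+o(1)
\]
to the sum defining goodness. There are $O(\log n/\log\log n)$ larger prime divisors, and they contribute $o(1)$. Markov's inequality proves the first claim.

For the second, expand the product as a sum over squarefree $d$ coprime to $W$. The probability that $0\ne(i,j)\in d\Z^2$ is $\ll1_{d\le Y_1}(1/d+W/Y_1)$. Hence the expectation is
$\ll\prod_p(1+C/p^2)+WY_1^{-1}\prod_{p\le Y_1}(1+C/p)\ll_C1$.
\end{proof}

\begin{lemma}\label{l:freq}
For each $\sigma>0$ there is a positive integer $M_0$, depending only on $\sigma$, with the following property. Let $V$ be a cell, let $\xi\in\R$, and let $|z_v|=1$ for $v\in V$. If
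\[
\Ex_{b\in[H]}\big|\Ex_{v\in V}\,z_v\,e^{4\pi i\xi B(v)b}\big|^2>\sigma,
\]
then $\|2WM_0\xi\|\ll_{w,\sigma}n^{-2}$.
\end{lemma}

\begin{proof}
The left side is at most $\Ex_{v,v'}\min\{1,(H\|2\xi(B(v)-B(v'))\|)^{-1}\}$. Put $\xi'=2W\xi$. Then there are $v'\in V$ and $V'\subset V$, with $|V'|\ge\sigma|V|/2$, such that the distinct integers $k=(B(v)-B(v'))/W$, $v\in V'$, satisfy
\[
|k|\ll n/W\qquad\text{and}\qquad|k\xi'-l|\le2/(\sigma H)\ \text{ for some }l\in\Z .
\]
The points $(k,l)$ and the origin lie in a parallelogram of area $O_\sigma(1)$, and their number tends to infinity. By Pick's theorem they are collinear. So they are multiples of one primitive vector $(k_0,l_0)$ with $k_0\ge1$.

It follows that $V'$ lies in a coset of $\Gamma=\{x\in W\Z^2;\ Wk_0\mid B(x)\}$, a subgroup of index $k_0$ in $W\Z^2$. Put $T=\lceil4/\sigma\rceil$ and suppose that $k_0\ge T$. Since $We_1,We_2$ generate $W\Z^2$, there are $T$ vectors, incongruent modulo $\Gamma$, each a sum of at most $T$ terms $\pm We_1,\pm We_2$. The translates of $V'$ by these vectors are disjoint. They lie in the residue class of $V$ and, by \eqref{basis}, within $\iota$-distance $o(1)$ of the window. Thus $T\sigma/2\le1+o(1)$, a contradiction. Hence $k_0$ divides $M_0=T!$.

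Finally, $V$ is equidistributed in its window, so some $v\in V'$ has $|k|\gg_{w,\sigma}n$. Then $|k_0\xi'-l_0|=k_0|k\xi'-l|/|k|\ll_{w,\sigma}n^{-2}$.
\end{proof}

Next we introduce a majorant. Fix $0<\eta<1/100$. Let $\nu(y)=1/\Pi(n^\eta)$ if no inert prime in $(w,n^\eta]$ divides $y$, and let $\nu(y)=0$ otherwise. Since $\delta\asymp\Pi(n)$ and $\Pi(n^\eta)/\Pi(n)\to\eta^{-1/2}$,
\begin{equation}\label{major}
f/\delta\le\Theta\nu\qquad\text{for some }1\le\Theta\ll\eta^{-1/2}.
\end{equation}
The error in the next lemma is exponentially small in $1/\eta$, so it will absorb any power of $\Theta$. The lemma puts no bound on the coefficients.

\begin{lemma}\label{l:sieve}
Fix $k$ and $s$. Let $\psi_1,\dots,\psi_s$ be affine forms on $\Z^k$ with integer coefficients, each having coefficient $W$ in the first variable. Call $p>w$ exceptional if two of the forms coincide modulo $p$. Let $\ml K$ be a convex subset of a box of volume $\ml V$ whose sides are at least $\sqrt n$. Then
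\[
\sum_{z\in\ml K\cap\Z^k}\prod_{i=1}^s\nu(\psi_i(z))=\mathfrak S\,\mathrm{vol}(\ml K)\big(1+O(e^{-1/(10\eta)})\big)+O(n^{-1/5}\ml V),
\]
where $|\log\mathfrak S|\ll1/w+\sum_{p\text{ exceptional}}1/p$.
\end{lemma}

\begin{proof}
For squarefree $d$ coprime to $W$, let $\mathfrak g(d)$ be the proportion of $z$ modulo $d$ with $d\mid\prod_i\psi_i(z)$. This function is multiplicative and $\mathfrak g(p)\le s/p$. If $p$ is not exceptional, two forms vanish together on a proportion at most $p^{-2}$, so $\mathfrak g(p)=s/p+O(p^{-2})$. This gives the stated bound for
\[
\mathfrak S=\prod_{w<p\le n^\eta,\ p\text{ inert}}(1-\mathfrak g(p))(1-1/p)^{-s}.
\]
For $d\le n^{1/10}$, each class modulo $d$ has $\mathrm{vol}(\ml K)d^{-k}+O(\ml Vd^{1-k}n^{-1/2})$ points in $\ml K$. So $d\mid\prod_i\psi_i(z)$ at $\mathfrak g(d)\mathrm{vol}(\ml K)+O(d\ml Vn^{-1/2})$ points. Apply the fundamental lemma of the sieve (Iwaniec and Kowalski, 2004, Lemma 6.3) with level $n^{1/10}$ and sifting limit $n^\eta$. It gives the main term with relative error $O(e^{-1/(10\eta)})$, and the remainders sum to $O(n^{-3/10}\ml V)$. The normalizing factor $\Pi(n^\eta)^{-s}$ is $O(\log^sn)$.
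\end{proof}

Fix $r\ge1$ and cells $V_1,\dots,V_r$ of one window, all consisting of admissible points. Repetitions are allowed. Let $\rho_i\in[0,W)$ be the residue of $F$ on $V_i$. For $v\in V_i$, \eqref{linear} reads $F(v+x(u,b))=\rho_i+WL_v(u,b)$, where
\[
L_v(u,b)=u-2B(v)b+s(v),\qquad s(v)=(F(v)-\rho_i)/W .
\]
On $[X]\times[H]$ these forms take values in an interval $I$ of length $\asymp X$ centered at $0$. Put $f_i(y)=f(\rho_i+Wy)/\delta$ and $\nu_i(y)=\nu(\rho_i+Wy)$. Call $\mathbf v\in V_1\times\dots\times V_r$ good if all pairs $(v_i,v_j)$ with $i\ne j$ are good. For real functions $h_i$ on $\Z$ define
\[
\Lambda(h_1,\dots,h_r)=\Ex_{\mathbf v}\,1_{\mathbf v\text{ good}}\;\Ex_{u\in[X],\,b\in[H]}\prod_{i=1}^rh_i(L_{v_i}(u,b)).
\]
Below, $c_r$ denotes a positive constant that depends only on $r$ and may change from line to line. The following lemma is the densification step.

\begin{lemma}\label{l:dense}
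Suppose $|h_i|\le1+\nu_i$ for all $i$. For each $j$ there is $h_j':\Z\to[-1,1]$, supported in $I$, such that
\[
|\Lambda(h_1,\dots,h_r)|\ll|\Lambda(h_1,\dots,h_j',\dots,h_r)|^{1/3}+e^{-c_r/\eta}+o_*(1),
\]
uniformly in the functions $h_i$.
\end{lemma}

\begin{proof}
By symmetry let $j=1$. Put $d_i=2B(v_1)-2B(v_i)$ and $s_i=s(v_i)-s(v_1)$, and define
\[
G(y)=\Ex_{\mathbf v}\,1_{\mathbf v\text{ good}}\;\Ex_{b\in[H]}\,1_{[X]}\big(y+2B(v_1)b-s(v_1)\big)\prod_{i=2}^rh_i(y+d_ib+s_i).
\]
This function is supported in $I$. With $\langle\phi\rangle=X^{-1}\sum_{y\in I}\phi(y)$ we have $\Lambda(h,h_2,\dots,h_r)=\langle hG\rangle$ for every $h$. We claim that
\begin{equation}\label{claims}
\langle G^4\rangle\ll1\qquad\text{and}\qquad|\langle(\nu_1-1)G^2\rangle|\ll e^{-c_r/\eta}+o_*(1).
\end{equation}
Assume this. Lemma \ref{l:sieve} gives $\langle1+\nu_1\rangle\ll1$. By the Cauchy-Schwarz and H\"older inequalities,
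\[
\langle h_1G\rangle^2\ll\langle(1+\nu_1)G^2\rangle\ll\langle G^2\rangle+e^{-c_r/\eta}+o_*(1),\qquad\langle G^2\rangle\le\langle|G|\rangle^{2/3}\langle G^4\rangle^{1/3}.
\]
The lemma follows with $h_1'=\operatorname{sgn}G$. It remains to prove \eqref{claims}.

{\it Step 1: The fourth moment.} Expand $G^4$ with four good tuples and four variables $b^{(1)},\dots,b^{(4)}$, and bound $|h_i|$ by $1+\nu_i$. The arguments are $y+d_i^{(l)}b^{(l)}+s_i^{(l)}$ with $i\ge2$. Any two of them differ, in the coefficient of some variable, by a number $d_i^{(l)}-d_{i'}^{(l)}$ with $i\ne i'$; recall that $d_1^{(l)}=0$. By goodness, the exceptional primes have $\sum1/p\ll w^{-1/2}$. Lemma \ref{l:sieve} gives $\langle G^4\rangle\ll1$.

{\it Step 2: A change of variables.} Expand $G^2$ and fix the two good tuples, marking the data of the second with a prime. Substitute
\[
b=b_1+\dots+b_r,\qquad b'=b_1'+\dots+b_r',\qquad y=u_0-\sum_{l=2}^r(d_lb_l+d_l'b_l').
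\]
Let $z=(b_2,\dots,b_r,b_2',\dots,b_r')$ range over $[H]^k$, where $k=2r-2$. For each $z$ the map $(u_0,b_1,b_1')\mapsto(y,b,b')$ is a translation of $\Z^3$. The relevant $(u_0,b_1,b_1')$ lie in a box, independent of $z$, with sides of orders $X,H,H$. So, up to a bounded factor, the two tuples contribute
\[
Q_0=\Ex\,\phi_0(z)\prod_{i=1}^k\phi_i(z)
\]
to $\langle(\nu_1-1)G^2\rangle$. The average is over $z$ and the box, whose variables we suppress. The function $\phi_0$ is $\nu_1(y)-1$ times the indicators of $b,b'\in[H]$ and the two factors $1_{[X]}$. These cutoffs are linear inequalities. The functions $\phi_1,\dots,\phi_k$ are the two copies of $h_2,\dots,h_r$. The argument of the first copy of $h_i$ is
\[
u_0+d_ib_1+\sum_{l=2}^r(d_i-d_l)b_l-\sum_{l=2}^rd_l'b_l'+s_i,
\]
and the second copy is similar. Thus $\phi_i$ does not depend on $z_i$ for $i\geq1$. For $0\le i\le k$ and $l\ne i$, the coefficient of $z_l$ in the argument of $\phi_i$ is twice the difference of the second coordinates of a good pair. For $i\ge1$ let $\mu_i\ge|\phi_i|$ be the corresponding function $1+\nu$.

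{\it Step 3: Repeated Cauchy-Schwarz.} For $0\le d\le k$ take independent copies $z_l^0,z_l^1$ of each $z_l$ with $l\le d$. For $\omega\in\{0,1\}^d$ let $z^\omega=(z_1^{\omega_1},\dots,z_d^{\omega_d},z_{d+1},\dots,z_k)$. Put
\[
Q_d=\Ex\prod_{\omega}\Big(\phi_0(z^\omega)\prod_{i>d}\phi_i(z^\omega)\Big)\prod_{i=1}^d\ \prod_{\omega:\,\omega_i=0}\mu_i(z^\omega).
\]
The factors $\phi_{d+1}(z^\omega)$ do not involve $z_{d+1}$. Take them outside the average over $z_{d+1}$, bound them by $\mu_{d+1}(z^\omega)$, and apply the Cauchy-Schwarz inequality with this weight. We get
\begin{equation}\label{CS}
Q_d^2\le Q_{d+1}\cdot\Ex\prod_{\omega\in\{0,1\}^d}\mu_{d+1}(z^\omega).
\end{equation}
Consider two of the affine forms occurring in $Q_k$, or in the last factor of \eqref{CS}. If they belong to the same function, they use different copies of a variable on which that function depends. If they belong to different functions, then for some $i\ge1$ one contains no copy of $z_i$ and the other contains one. In both cases, by Step 2, they can coincide modulo $p>w$ only if $p$ divides the difference attached to a good pair. So Lemma \ref{l:sieve} applies to each subsystem with $\mathfrak S=1+O(w^{-1/2})$.

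It follows that the last factor of \eqref{CS} is $O(1)$. In $Q_k$ the cutoffs define a single convex set. Multiply out all factors $\nu-1$ and $1+\nu$. Every resulting term has the same main term up to sign, and the signs sum to zero because a factor $\nu-1$ is present. Hence $|Q_k|\ll e^{-1/(10\eta)}+w^{-1/2}+o(1)$. Since $|Q_0|^{2^k}\ll|Q_k|$, this proves \eqref{claims}.
\end{proof}

For a bounded function, the average over a cell hardly changes under suitable shifts.

\begin{lemma}\label{l:shift}
Let $0<\sigma<1$ and $M=2WM_0$, with $M_0$ from Lemma \ref{l:freq}. There is $\sigma'\in(0,1/M]$, independent of $n$, such that
\[
\Ex_{u\in[X],\,b\in[H]}\Big|\Ex_{v\in V_i}\big[h(L_v(u,b))-h(L_v(u,b)+t)\big]\Big|^2\ll\sigma
\]
for all $i$, all $h:\Z\to[-1,1]$ supported in $I$, and all $t\in\ml T:=\{M,2M,\dots,\lfloor\sigma'X\rfloor M\}$.
\end{lemma}

\begin{proof}
Extend the sum over $u$ to $\Z$. By Parseval's identity the left side is at most
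\[
\frac1X\int_0^1|\hat h(\xi)|^2\,|1-e^{2\pi it\xi}|^2\ \Ex_b\big|\Ex_v\,e^{2\pi i\xi(2B(v)b-s(v))}\big|^2\,d\xi ,
\]
and $\int_0^1|\hat h|^2\ll X$. The $\xi$ for which the last factor is at most $\sigma$ contribute $O(\sigma)$. For the other $\xi$, Lemma \ref{l:freq} gives $\|t\xi\|\ll_{w,\sigma}\sigma'Xn^{-2}$. Then $\|t\xi\|\le\sigma$ if $\sigma'$ is small enough in terms of $w$ and $\sigma$.
\end{proof}

We can now compute all correlations. This is the main estimate of the paper.

\begin{lemma}\label{l:corr}
For every $r\geq1$,
\[
\Ex_{\mathbf v}\,1_{v_1,\dots,v_r\text{ distinct}}\;\Ex_{u\in[X],\,b\in[H]}\prod_{i=1}^rf_i(L_{v_i}(u,b))=1+o_*(1).
\]
\end{lemma}

\begin{proof}
{\it Step 1: Tuples that are not good.} Two of the forms \eqref{linear} coincide modulo $p>w$ only if $v_i-v_j\in p\Z^2$. By \eqref{major} and Lemma \ref{l:sieve}, the inner average is
\[
\ll\Theta^r\prod_{i<j}\ \prod_{p>w,\ v_i-v_j\in p\Z^2}\Big(1+\frac Cp\Big)
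\]
for some $C=C(r)$. By Lemma \ref{l:good} and H\"older's inequality, the double product has bounded mean square over distinct tuples. The tuples that are not good have proportion $o_*(1)$, so for fixed $\eta$ they contribute $o_*(1)$.

The left side is therefore $\Lambda(f_1,\dots,f_r)+o_*(1)$. Also $\Lambda(1,\dots,1)=1+o_*(1)$. The difference of these two values of $\Lambda$ is a sum of $r$ terms $\Theta^r\Lambda(h_1,\dots,h_r)$. In each of them $|h_i|\le1+\nu_i$ for all $i$, and $h_j=(f_j-1)/\Theta$ for one $j$. By symmetry we treat $j=1$.

{\it Step 2: Reduction to bounded functions.} Apply Lemma \ref{l:dense} in the positions $2,\dots,r$ in turn. It yields $h_2',\dots,h_r'$, bounded by $1$ and supported in $I$, with
\begin{equation}\label{red}
|\Lambda(h_1,\dots,h_r)|\ll|\Lambda_0|^{3^{1-r}}+e^{-c_r/\eta}+o_*(1),
\end{equation}
where
\[
\Lambda_t=\Lambda\big(h_1,h_2'(\cdot+t),\dots,h_r'(\cdot+t)\big).
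\]

{\it Step 3: Shifting.} Let $t\in\ml T$. Write $\Lambda_0-\Lambda_t$ as a telescoping sum of $r-1$ values of $\Lambda$. Each has $h_1$ in the first position, a difference $h_i'-h_i'(\cdot+t)$ in some position $i$, and functions bounded by $1$ elsewhere. Divide the difference by $2$ and apply Lemma \ref{l:dense} in the first position. Now all functions are bounded, so removing the restriction to good tuples costs $o_*(1)$. Without that restriction the average over $\mathbf v$ is, for each $(u,b)$, a product of $r$ averages over cells. We bound the $i$th by Lemma \ref{l:shift} and the others by $1$. This gives
\begin{equation}\label{shift}
|\Lambda_0-\Lambda_t|\ll\sigma^{1/6}+e^{-c_r/\eta}+o_*(1),
\end{equation}
uniformly in $t\in\ml T$.

{\it Step 4: Averaging over the shifts.} Since $L_v(u,b)+t=L_v(u+t,b)$, the substitution $u'=u+t\in[2X]$ gives
\[
|\Ex_{t\in\ml T}\Lambda_t|\le2\max_{v\in V_1,\,u',\,b}\ \frac1{|\ml T|}\Big|\sum_{t\in\ml T,\ u'-t\in[X]}(f_1-1)\big(L_v(u'-t,b)\big)\Big|.
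\]
The integers $\rho_1+WL_v(u'-t,b)$ in this sum are positive and of size $O(n^2)$. They form a progression with difference $WM=2W^2M_0$. As $M_0$ depends only on $\sigma$, this difference has no prime factor above $w$ once $w$ is large. By Lemma \ref{l:landau} the sum is $o(n^2)$, whereas $|\ml T|\gg_{w,\sigma}n^2$. Hence $\Ex_{t\in\ml T}\Lambda_t=o(1)$.

Combine this with \eqref{red} and \eqref{shift}, and let $n\to\infty$ and then $w\to\infty$. The upper limit of the error in the lemma is $\ll\eta^{-r/2}(\sigma^{c_r}+e^{-c_r/\eta})$. That error depends on neither $\sigma$ nor $\eta$. Let $\sigma\to0$ and then $\eta\to0$.
\end{proof}

\begin{lemma}\label{l:poisson}
Let $E$ be uniform on $n^2J$. Then $|V(E)\cap\ml E_n|$ converges weakly to the Poisson law with mean $c|S|$.
\end{lemma}

\begin{proof}
Let $x=x(u,b)$, with $(u,b)$ uniform on $[X]\times[H]$ and independent of $E$. Put $Z=|(V(E)+x)\cap\ml E^w|$. Since $x\in W\Z^2$, the variable $Z$ is the sum of $f(F(v+x))$ over the admissible $v\in V(E)$. Sum Lemma \ref{l:corr} over all $r$-tuples of admissible cells and use \eqref{cell}. This gives
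\[
\Ex[Z(Z-1)\cdots(Z-r+1)]=(c_w|S|)^r(1+o_*(1))=(c|S|)^r+o_*(1)
\]
for every $r$. By the Bonferroni inequalities, each probability $\mathbb P(Z=k)$ is within $o_*(1)$ of its Poisson value.

It remains to undo the translation and to return to $\ml E_n$. The constants in this paragraph do not depend on $\epsilon$. The set $V(E)+x$ is the window at energy $E+\ell(x)$, with $\ml B$ shifted by $Wb/n\le\epsilon$. Given $x$, the law of $E+\ell(x)$ is within $O(\epsilon)$ of that of $E$ in total variation. Next, a given lattice point lies in a random window, shifted or not, with probability $O(\tau/n^2)=O(\sqrt{\log n}/n^3)$. The shift of $\ml B$ affects only points with $B/n$ within $\epsilon$ of the boundary of $\ml B$. By \eqref{count}, $O(\epsilon n^3/\sqrt{\log n})$ relevant points of $\ml E^w$ are of this kind. By Lemma \ref{l:local}, passing from $\ml E^w$ to $\ml E_n$ affects $o_*(1)n^3/\sqrt{\log n}$ relevant points. So the laws of $Z$ and $|V(E)\cap\ml E_n|$ differ by $O(\epsilon)+o_*(1)$. Let $n\to\infty$, $w\to\infty$ and $\epsilon\to0$ in this order.
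\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gen}(ii)]
Let $\ml J_0$ be a finite union of bounded intervals, and let $Z_0$ count the rescaled levels in $U+\ml J_0$. Clearly $\Ex Z_0\le|\ml J_0|$. By Kallenberg (2002, Proposition 16.17), it is enough to show that $Z_0$ is asymptotically Poisson with mean $|\ml J_0|$.

Write $U=R_n\Psi(E/n^2)$, where $E/n^2$ has density $\varrho/|\ml D|$. Let $\epsilon>0$. Recall that $\ml D$ is open and $\varrho$ is piecewise continuous. So, outside an event of probability $\epsilon$, the point $E/n^2$ lies in one of finitely many disjoint compact intervals $J$ of the following kind. There are $\varrho_0>0$ and a finite union $\ml B$ of compact intervals with
\[
|\varrho/\varrho_0-1|\le\epsilon\ \text{ on }J,\qquad J\times\ml B\subset\ml D,\qquad|\ml B|\ge(1-\epsilon)\varrho_0 .
\]
Condition on $E\in n^2J$. The law of $E$ is then within $O(\epsilon)$ of uniform. By part (i), a level $\ell\in n^2J$ satisfies
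\begin{equation}\label{unfold}
R_n\Psi(\ell/n^2)-R_n\Psi(E/n^2)=(1+\epsilon')\,c\varrho_0\,\frac{\ell-E}\tau,\qquad|\epsilon'|\le\epsilon+o(1).
\end{equation}
Take $\ml J=\ml J_0/(c\varrho_0)$ and compare $Z_0$ with $|V(E)\cap\ml E_n|$. Levels outside $n^2J$ matter with probability $o(1)$. There are $O(c\varrho_0|J|n^2/\tau)$ levels in $n^2J$. By \eqref{unfold}, one with $B/n\in\ml B$ is counted by exactly one of the two variables for a set of $E$ of measure $O(\epsilon\tau/(c\varrho_0))$. By \eqref{count2}, the other levels form a proportion $O(\epsilon)$, and each is counted for a set of $E$ of measure $O(\tau/(c\varrho_0))$. So the two variables agree with probability $1-O(\epsilon)$, where the constant depends only on $\ml J_0$. Finally $c|S|=(1+O(\epsilon))|\ml J_0|$. Apply Lemma \ref{l:poisson} and let $\epsilon\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{t:gen}(iii)}

Suppose that $D_n(\theta)\le T$ along a subsequence. Then there are $q=q_n\ge1$ with $q\tau\le T$ and $n\|q\theta\|\le T$. We may assume $q\tau\to\omega\in[0,T]$. Choose $a_0>0$ with $T\sqrt{2a_0}\le1/8$. A level $\ell=A+\theta B\le a_0n^2$ has $B^2\le A\le2a_0n^2$ for large $n$. Hence
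\begin{equation}\label{cluster}
\|q\ell\|\le|B|\,\|q\theta\|\le1/8 .
\end{equation}
Since the origin is in the closure of $\Omega$, there is an interval $J\subset(0,a_0)$ on which $|\varrho/\varrho_0-1|\le1/10$ for some $\varrho_0>0$.

Suppose $\omega>0$. By \eqref{cluster}, no two levels in $n^2J$ differ by a number in $(\frac1{4q},\frac3{4q})$. By \eqref{unfold}, after rescaling no two differ by a number in $\ml I=(\frac{c\varrho_0}{3\omega},\frac{2c\varrho_0}{3\omega})$. Suppose $\omega=0$. If $E\in n^2J$ and $\|qE\|\ge1/4$, every level in $n^2J$ is at distance at least $1/(8q)$ from $E$. This distance tends to infinity after rescaling. In this case take $\ml I=(1,2)$.

In both cases there is $c_0>0$ with the following property. For every $L$ and all large $n$, with probability at least $c_0$ no two rescaled levels in $(U,U+L)$ differ by an element of $\ml I$. This is a closed condition on point configurations. For the Poisson process its probability tends to $0$ as $L\to\infty$. So the levels do not have Poisson statistics. \qed

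\subsection{Proofs of Theorem \ref{t:four} and Corollary \ref{c:all}}

\begin{proof}[Proof of Theorem \ref{t:four}]
Let $K=\Q(\sqrt{-5})$. For $\kappa\in\R^4$ put
\begin{equation}\label{coord}
B=3k_1+k_2-k_3-3k_4,\qquad\zeta=(k_1-3k_2+3k_3-k_4)+(k_1-k_2-k_3+k_4)\sqrt{-5}.
\end{equation}
The three coefficient vectors and $(1,1,1,1)$ are mutually orthogonal. If $\sum_ik_i=n$, this gives $A:=B^2+|\zeta|^2=20\sum_i(k_i-n/4)^2$. Also $\sum_iik_i=(5n-B)/2$. Substituting in \eqref{eig}, we find
\[
\lambda_\kappa=a_n+\frac\alpha{40}(A+\theta B),\qquad\theta=\frac{20}\alpha .
\]
The integer vectors with sum $n$ are mapped by \eqref{coord} onto a coset $\ml L$ of a subgroup of finite index in $\Z\times\ml O$. This coset depends only on $n$ modulo $4$. Let $\Omega$ be the image of the simplex $\{x_1>\dots>x_4>0,\ \sum_ix_i=1\}$. Its closure contains the origin, which is the image of $(\frac14,\frac14,\frac14,\frac14)$.

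The set $\ml P_n(4)$ corresponds to $\ml L\cap n\Omega$ together with $O(n^2)$ boundary points. These points affect neither \eqref{count2}, Lemma \ref{l:local} nor \eqref{cluster}, so Theorem \ref{t:gen} holds with them included. Apply it to each class of $n$ modulo $4$. The two definitions of $\Psi$ agree up to the factor $\alpha/40$ in the argument.

It remains to compare $D_n(\alpha)$ with $D_n(\theta)$. If $|q\alpha-q'|\le T/n$ with integers $q\geq1$ and $q'$, and $n$ is large, then $1\le q'\ll q$ and $|q'\theta-20q|\le\theta T/n$. The relation $\alpha\theta=20$ is symmetric. So $D_n(\alpha)$ and $D_n(\theta)$ are bounded along the same subsequences.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:all}]
Suppose $D_n(\alpha)\le T$ for infinitely many $n$. The minimizing $q$ tend to infinity because $\alpha$ is irrational. For large $n$ they satisfy $q\le n$, and so $q\sqrt{\log q}\,\|q\alpha\|\le T^2$. Conversely, if $q\sqrt{\log q}\,\|q\alpha\|$ is bounded along a sequence, then $D_n(\alpha)$ is bounded along $n=\lceil q\sqrt{\log q}\rceil$. Thus \eqref{dio} is equivalent to $D_n(\alpha)\to\infty$.

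By Khinchin's theorem \eqref{dio} fails for almost every $\alpha$, since $\sum1/(q\sqrt{\log q})=\infty$. On the other hand, the $\alpha$ in a unit interval with $D_n(\alpha)\le T$ have measure at most $2T^2/\sqrt{\log n}$. Let $\ml N_\alpha=\{n\geq2;\,D_n(\alpha)\le(\log n)^{1/8}\}$. Integrating over $\alpha$ shows that $\sum_{n\in\ml N_\alpha}1/(n\log n)<\infty$ for almost every $\alpha$. By Kronecker's lemma $\ml N_\alpha$ then has logarithmic density zero. Apply Theorem \ref{t:four} along its complement.
\end{proof}

\subsection{Proof of Theorem \ref{t:whole}}

In case (a) use \eqref{coord}. If the total momentum is $n_0$, the eigenvalues are
\[
\frac1{20}(A+20gB)+\frac{n_0^2}4+5g^2 .
\]
In case (b) put $x_i=2k_i-1$, $B=2x_1+x_2$ and $\zeta=(x_1-2x_2)+x_3\sqrt{-5}$. Then $A=B^2+|\zeta|^2=5\sum_ix_i^2$ and
\[
\lambda_\kappa=\frac\alpha{40}\Big(A+\frac{20}\alpha B\Big)+\frac32-\frac{3\alpha}8 .
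\]
In both cases the eigenvalues are $c_1(A+\theta B)+c_2$ with $c_1>0$. By the preceding two proofs $D_n(\theta)\to\infty$; for $\theta=20g$ note that $D_n(g)\le20D_n(20g)$. The point $(B,\zeta)$ runs over the elements of a coset $\ml L$ in an open polyhedral cone, together with some elements at bounded distance from its boundary.

Let $\Omega$ be the part of the cone where $\beta^2+|\zeta|^2<1$. By homogeneity $\Psi(a)=a^{3/2}$ on $[0,1]$. The eigenvalues up to $c_1n^2$ agree with the numbers $c_1\ell(x)+c_2$, $x\in\ml E_n$, with $O(n^2)$ exceptions. So Theorem \ref{t:gen}(i) gives the counting formula.

The exceptions affect only $O(n^2)=o(R_n)$ blocks of $k$ consecutive gaps. For $\epsilon n^2\le E_j\le c_1n^2$, the counting formula gives $j\sim R_n(E_j/(c_1n^2))^{3/2}$ and $E_{j+1}\sim E_j$. By the mean value theorem, the corresponding rescaled gap in Theorem \ref{t:gen}(ii) is $(1+o(1))d_j$. The smaller eigenvalues form a proportion $O(\epsilon^{3/2})$. Hence \eqref{gaps} gives the stated limit along $J=R_n$. Since $R_{n+1}\sim R_n$, it holds along all $J$. \qed

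\subsection{Proof of Theorem \ref{t:five}}

By \eqref{eig}, a gap has the form $q\alpha+q'$ with integers $q,q'$ and $|q'|\ll n$. If it is less than $1$, then $0<|q|\ll n$, so it is $\gg1/n$. The eigenvalues lie in an interval of length $O(n^2)$. It is therefore enough to find $\gg n^3$ distinct ones.

Use the $\gg n^4$ partitions with at most five parts. Let $y$ be the projection of $(k_1,\dots,k_5)$ orthogonal to $(1,1,1,1,1)$ and $(1,2,3,4,5)$. It lies in a fixed lattice of rank three with rational Gram matrix. Since $\alpha$ is irrational, two partitions have the same eigenvalue exactly when they have the same $\sum_iik_i$ and $(y-y')\cdot(y+y')=0$. There are $O(n)$ values of $\sum_iik_i$.

In suitable coordinates, the pairs $(y,y')$ inject into the pairs $s,t\in\Z^3$ of length $O(n)$ with $s\cdot t=0$. If $s=ds'$ with $s'$ primitive, then $t$ lies in a planar lattice of covolume $|s'|$ and has $O(n^2/|s'|+n)$ values. Summing over $d$ and $s'$ gives $O(n^4)$ pairs, and $s=0$ adds $O(n^3)$. So $O(n^5)$ pairs of partitions share an eigenvalue. By the Cauchy-Schwarz inequality there are $\gg n^8/n^5=n^3$ distinct eigenvalues. \qed

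\section{Appendix}\label{s:app}

We verify that Poisson statistics imply \eqref{gaps}. Let $\Xi_n=\{t_j-U\}$, and let $Z_n$ be the number of its points in $[0,1]$. Then $\Ex Z_n=R_n^{-1}\sum_j\min\{t_j,1\}\le1$, and $Z_n$ converges weakly to the Poisson law with mean one. By Fatou's lemma $\Ex Z_n\to1$. So the $Z_n$ are uniformly integrable.

Let $\phi$ be continuous with compact support in $[0,\infty)^k$. For a configuration $\Xi$, let $\Phi(\Xi)$ be the sum, over its points in $[0,1]$ with at least $k$ successors, of $\phi$ evaluated at the next $k$ gaps. The map $\Phi$ is continuous at almost every Poisson configuration, and $|\Phi(\Xi_n)|\le Z_n\sup|\phi|$. Therefore
\[
\Ex\,\Phi(\Xi_n)\to\int_{[0,\infty)^k}\phi(s)\,e^{-(s_1+\dots+s_k)}\,ds .
\]
The left side differs from $R_n^{-1}\sum_j\phi(t_{j+1}-t_j,\dots,t_{j+k}-t_{j+k-1})$ by at most $(1-\Ex Z_n)\sup|\phi|$, which tends to $0$. The limit is an absolutely continuous probability law, so \eqref{gaps} follows.

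\end{document}
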